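# Approximating Gromov Hyperbolicity within 3/2 + ε in Subcubic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Gromov hyperbolicity measures how tree-like a metric is through a maximum over all quadruples of points. Fixing a base point gives a 2-approximation in subcubic time, but the known algorithms with a better factor are at least cubic, whatever the exponent of matrix multiplication. We introduce DeltaSquare, a randomized algorithm that takes the distance matrix of any $n$-point metric and, for fixed $\varepsilon>0$, returns a quadruple witnessing its hyperbolicity within a factor $3/2+\varepsilon$, in expected time $\tilde O(n^{2.995})$. We also show that every factor below $3/2$ is at least as hard as detecting a 4-clique. Thus $3/2$ is the threshold for truly subcubic approximation, unless 4-cliques can be detected in truly subcubic time. A variant without fast matrix multiplication takes expected time $\tilde O(n^3)$. It supplies mini-batches on which smoothed hyperbolicity has an approximation guarantee for every metric.

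## 1 Introduction

The hyperbolicity $\delta_X$ of a metric space $(X,d_X)$, defined by Gromov [12], vanishes exactly on tree metrics. In machine learning it is used to judge whether a dataset suits a hyperbolic representation [5]. Houedry et al. [13] go further and fit trees by minimizing a smoothed version of it.

The obstacle in these applications is the maximum over $n^4$ quadruples. Houedry et al. replace it by a soft maximum over random batches. They analyze this estimator for metrics with independent distances, and point out that in general it can miss the few points that determine $\delta_X$. This leads to the following problem.

**Problem 1.1 (Approximate Hyperbolicity).** Given the distance matrix of an $n$-point metric space and a factor $\alpha\ge1$, compute a number between $\delta_X/\alpha$ and $\delta_X$.

We ask for which $\alpha$ this can be done in *truly subcubic* time, meaning $O(n^{3-c})$ for some $c>0$.

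**Hyperbolicity approximation methods.** Let $\omega\ge2$ be the exponent of matrix multiplication. The quadruples containing a fixed base point determine $\delta_X$ within a factor 2 [12]. Fournier, Ismail and Vigneron [11] and Duan [8] process one base point with matrix products. To go below 2, they repeat this at all $n$ base points.

| Method | Factor | Time, for fixed $\varepsilon$ |
|---|---|---|
| Fournier et al. [11] | $1$ | $O(n^{(5+\omega)/2})$ |
| Duan [8] | $1+\varepsilon$ | $\tilde O(n^{1+\omega})$ |
| Fournier et al. [11] | $2$ | $O(n^{(3+\omega)/2})$ |
| Duan [8] | $2+\varepsilon$ | $\tilde O(n^{\omega})$ |
| **DeltaSquare** | $3/2+\varepsilon$ | $\tilde O(n^{2.995})$ expected |

For unweighted graphs with known distances, a factor 8 with an additive constant is possible in quadratic time [4]. On the hardness side, Fluschnik et al. [10] reduce the detection of four independent vertices to exact hyperbolicity. Kolbe and Pandey [14] encode triangles with a gap of $3/2$ to prove a property testing lower bound.

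Any factor below 2 detects induced 4-cycles in graphs (see [7] for this connection). That special case has an algebraic subcubic algorithm [18] and a combinatorial one, due to Abboud, Akmal and Fischer [1]. We borrow two ideas from the latter: common neighborhoods supply cliques, and the neighborhoods between two cliques are nested. For real distances, nestedness weakens to a relation that need not be transitive. Most of our work goes into exploiting this weaker relation.

**Contributions.** We give what is, to our knowledge, the first truly subcubic algorithm for Problem 1.1 with a factor below 2. We show that its factor is optimal up to $\varepsilon$ unless 4-clique detection is truly subcubic. Under the combinatorial clique hypotheses, we also determine the optimal exponent for algorithms without fast matrix multiplication: it is 4 for $\alpha<3/2$ and 3 for $3/2<\alpha<5/3$.

Section 2 collects the background. Section 3 presents the algorithm, and Section 4 gives the lower bounds and the consequence for batching. The proofs are in Appendix A.

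## 2 Background on δ-hyperbolicity

### 2.1 From the four-point condition to gaps

The *Gromov product* is $(x|y)_w=\frac12\big(d_X(x,w)+d_X(y,w)-d_X(x,y)\big)$.

**Definition 2.1 (Defect and hyperbolicity).** The *defect* of an ordered quadruple is
$$\delta(a,b,c,d)=\tfrac12\Big(d_X(a,b)+d_X(c,d)-\max\{d_X(a,c)+d_X(b,d),\ d_X(a,d)+d_X(b,c)\}\Big).$$
The *hyperbolicity* $\delta_X$ is the largest defect.

We call $ab$ and $cd$ the *diagonals*, and the other four pairs the *sides*. A quadruple with a repeated point has defect at most 0.

Give each of the four points a real *radius* $\rho$, and define the *gap* of a pair as $d_X(x,y)-\rho(x)-\rho(y)$. Replacing distances by gaps leaves the defect unchanged, since all three sums decrease by the same amount.

### 2.2 Embedding into a tree

**Theorem 2.2 (Gromov [12]; see [11] for the running time).** In time $O(n^2)$ one can map $X$ into a metric tree $T$ with $O(n)$ vertices so that
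$$d_X-2\delta_X\lceil\log_2 n\rceil\le d_T\le d_X .$$

Set $E=\max(d_X-d_T)$. Defects in $T$ are at most 0, so
$$\delta_X\le E\le 2\delta_X\lceil\log_2n\rceil. \tag{2.1}$$

**Computational conventions.** Arithmetic on distances, including rounding, has unit cost, and $\tilde O$ hides polylogarithmic factors. We omit the rounding of powers and solve instances of bounded size by brute force.

Let $\omega(p,q,r)$ be the exponent for multiplying an $N^p\times N^q$ matrix by an $N^q\times N^r$ matrix. Le Gall and Urrutia [15] give
$$\omega<2.373,\qquad \omega(1,\tfrac12,1)<2.05,\qquad \omega(2,1,1)<3.252 .$$
By convexity, $\omega(1.7,1,1)\le0.3\,\omega+0.7\,\omega(2,1,1)<2.99$.

## 3 DeltaSquare

**Theorem 3.1.** Given $0<\varepsilon\le1$ and the distance matrix of an $n$-point metric space, the randomized algorithm DeltaSquare always returns a quadruple $q$ with
$$\delta(q)\le\delta_X\le(3/2+\varepsilon)\,\delta(q).$$
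Its expected running time is $\tilde O(\varepsilon^{-5}n^{2.995})$. A variant without fast matrix multiplication has the same guarantee and expected running time $\tilde O(\varepsilon^{-5}n^3)$.

The subcubic bound also applies to connected unweighted graphs, whose distances can be computed in time $\tilde O(n^\omega)$ [16].

### 3.1 Squares and violations

For suitable radii, an optimal quadruple has side gaps at most 0 and diagonal gaps at least $h$, with $h=\delta_X$. We will be content with either of two weaker patterns:

- side gaps at most 0, one diagonal gap at least $h$, and the other above $h/3$;
- side gaps at most $h/3$, and both diagonal gaps at least $h$.

Both have defect at least $2h/3$, because $\frac12(h+\frac h3)=\frac12(2h-\frac{2h}3)=\frac{2h}3$. The next definition keeps only their combinatorics.

**Definition 3.2 (Square instance).** A *square instance* of size $N$ is a 4-partite graph with parts $A,B,C,D$ of at most $N$ vertices each, together with a reflexive and symmetric relation $\sim$ ("close") on $A\cup B$ and on $C\cup D$. The endpoints of an $AB$-edge or a $CD$-edge are never close.

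For a $CD$-edge $e$ and $Y\subseteq A\cup B$, let $Y_e$ be the set of vertices of $Y$ adjacent to both endpoints of $e$. A *square* is a 4-clique. A *violation* is one of the following, or its analogue with $(A,B)$ and $(C,D)$ exchanged:

- **(V1)** a $CD$-edge $e$ and two vertices $x,y\in(A\cup B)_e$ with $x\not\sim y$;
- **(V2)** two $AB$-edges $ab$ and $a'b'$ with $a\sim a'$, $b\sim b'$, $a\sim b'$ and $a'\sim b$.

Every square is a violation of type (V1). Our task is to find some violation whenever a square exists, and **every procedure stops as soon as it finds one**. The definition is invariant under $A\leftrightarrow B$, $C\leftrightarrow D$ and $(A,B)\leftrightarrow(C,D)$. We use the statements below in all their symmetric forms.

### 3.2 Finding a violation

A *cluster* is a set of pairwise close vertices in one part. For a cluster $K\subseteq B$ and $a,a'\in A$, write
$$a\to_K a'\quad\text{if some } b\in K \text{ is adjacent to } a \text{ and close to } a'.$$
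The *table* of this relation is a Boolean matrix product. It costs $O(\lceil |K|/\sqrt N\rceil N^{2.05})$, or $O(|K|N^2)$ naively. The relation $a\to_K a$ never holds.

If $a\sim a'$ and both $a\to_Ka'$ and $a'\to_Ka$ hold, a scan of $K$ produces a violation (V2). We check for this whenever we compute a table, and may therefore assume:
$$\text{if } a\sim a', \text{ at most one of } a\to_Ka' \text{ and } a'\to_Ka \text{ holds.} \tag{3.1}$$

We use (3.1) in two ways. The first is random elimination, in the spirit of the sampling arguments for directed girth in [6]. A *job* is a triple $(e,S,S')$, where $e$ is a $CD$-edge and $S\subseteq A_e$, $S'\subseteq B_e$ are explicit nonempty lists. It is *positive* if an edge joins $S$ to $S'$.

**Lemma 3.3.** Suppose we are given jobs and a family of *containers*, which are subsets of $A$ or of $B$, of size at most $M$ each and of total size $W$. Each list is assigned to a container that includes it. Let $1\le s\le\sqrt N$. There is an algorithm that finds a violation whenever some job is positive. Its expected time is $\tilde O(WN^{2.05}/s)$ plus, for each job,
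$$\tilde O\Big(|S|+|S'|+\min\big\{M+s^2,\ \min(|S|,|S'|)\,(M/s+s)\big\}\Big).$$
With naive matrix products, the first term becomes $\tilde O(WN^2)$.

**Corollary 3.4.** Given $Q$ edges between $C$ and $D$, one can find a violation whenever one of them lies in a square. The expected time is $\tilde O(QN+N^{2.55})$, or $\tilde O(QN+N^3)$ with naive products. Only $A$ and $B$ need to have size at most $N$.

The second use of (3.1) handles many $AB$-edges at once, and leaves a few sets in which closeness is rare.

**Lemma 3.5.** Given $k\le N^{0.7}$ disjoint clusters in $B$, one can find in expected time $\tilde O(N^{2.99})$ either a violation, or $O(N^{0.01})$ disjoint subsets of $A$, called *pieces*, such that:

1. each vertex of a piece is close to $O(kN^{0.3}\log N)$ vertices of that piece;
2. if $(a,b,c,d)$ is a square and $b$ lies in one of the clusters, then $a$ lies in a piece.

Together these lemmas give the combinatorial core of the algorithm.

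**Theorem 3.6.** Given a square instance of size $N$, one can find a violation or correctly report that there is no square, in expected time $\tilde O(N^{2.99})$.

### 3.3 From metrics to square instances

A point may need many different radii, depending on where the optimal quadruple lies in the tree $T$. We control this with a variant of heavy-light decomposition [17]. Assume $E>0$, since otherwise $\delta_X=0$.

Root $T$ and attach a ray above the root. A *site* is a point of the resulting tree, possibly inside an edge, whose depth is an integer multiple of $4E$. A point counts as lying below itself. Each site $v$ splits $X$ into three sets:

- The *upper* set $U_v$ consists of the points that are not below $v$.
- Among the tree points at distance $12E$ below $v$, choose one with the most points of $X$ below it. These points form the *lower* set $L_v$, which is empty if there is no such tree point.
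- The remaining points form the *inner* set $I_v$.

**Lemma 3.7.** We have $\sum_v|I_v|=O(n\log n)$. There are $O(n)$ sites with $I_v\ne\emptyset$, and they and their sets can be computed in time $O(n^2)$.

Let $\eta=\varepsilon E/(20\lceil\log_2n\rceil)$, so that $\eta\le\varepsilon\delta_X/10$ by (2.1). A *configuration* consists of:

- a threshold $h\in\eta\mathbb Z\cap(0,E]$;
- a type (upper, lower or inner) for each part $P\in\{A,B,C,D\}$, with at least one inner part;
- offsets $o_P\in\eta\mathbb Z\cap[-11E,12E]$, with $o_P\ge E$ if $P$ is upper.

There are $O((\log n/\varepsilon)^5)$ configurations. Each defines a square instance of size $O(n\log n)$, as follows.

An inner part consists of all pairs $(x,v)$ with $x\in I_v$. An upper or lower part is a copy of $X$. Distances between vertices mean distances between their underlying points. A vertex *fits* the site $v$ if it has the form $(x,v)$, or is an upper copy of a point of $U_v$, or is a lower copy of a point of $L_v$.

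A vertex $x\in P$ that fits $v$ receives the radius $d_T(x,v)+o_P$. Let $g_v$ denote the resulting gaps. For distinct vertices $x\in P$ and $y\in P'$, where possibly $P=P'$, set
$$g(x,y)=\begin{cases} g_v(x,y)&\text{if one is inner and both fit its site } v,\\ d_X(x,y)-d_T(x,y)-o_P-o_{P'}&\text{if one is upper and the other lower},\\ 0&\text{if both are upper or both are lower},\end{cases}$$
and leave $g$ undefined otherwise.

The $AB$-edges and $CD$-edges are the pairs with $g\ge h$. The edges between $A\cup B$ and $C\cup D$ are the pairs with $g\le0$. Two distinct vertices of $A\cup B$, or of $C\cup D$, are close if $g\le h/3$. An undefined value gives neither an edge nor closeness.

**Proposition 3.8.**

1. A violation whose four vertices fit a common site gives a quadruple of defect at least $2h/3$.
2. Every square fits a common site. So does every violation, if each of $\{A,B\}$ and $\{C,D\}$ contains an inner part.
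3. Some configuration with $h>\delta_X-3\eta$ has a square.

> **Algorithm 1: DeltaSquare**
>
> 1. Compute $T$ and $E$. If $E=0$, return $(x,x,x,x)$ for any $x\in X$.
> 2. Compute the sites with $I_v\neq\emptyset$.
> 3. For each configuration, build its square instance and search for a violation that fits a common site, as in Appendix A.7.
> 4. Return the quadruple of largest defect found.

**Computational complexity.** Most choices of types need one call to Theorem 3.6 or two matrix products. The exception has one upper–lower diagonal and one inner–inner diagonal. There, the sites with large inner sets are processed separately, which raises the exponent from $2.99$ to $2.995$.

## 4 Optimality and batched hyperbolicity

**Lower bounds.** Two reductions complement Theorem 3.1.

**Theorem 4.1.** From an $n$-vertex graph $G$ one can build in time $O(n^2)$:

1. a metric on $4n$ points whose hyperbolicity is 3 if $G$ has a 4-clique, and at most 2 otherwise;
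2. a metric on $4n$ points whose hyperbolicity is 5 if $G$ has a triangle, and at most 3 otherwise.

The standard algorithm for 4-clique detection has exponent $\omega(2,1,1)\ge3$ [9]. The *combinatorial $k$-clique hypothesis* states that algorithms avoiding fast matrix multiplication need time $n^{k-o(1)}$ [2]. As usual, this class of algorithms is informal, and we take the hypotheses to include randomized algorithms. Theorems 3.1 and 4.1, together with exhaustive search, give the following.

**Corollary 4.2.** Fix $\alpha\ge1$.

1. Problem 1.1 has a truly subcubic randomized algorithm if $\alpha>3/2$. It has none if $\alpha<3/2$, unless 4-clique detection has one.
2. Under the combinatorial 3-clique and 4-clique hypotheses, its combinatorial complexity is $n^{4\pm o(1)}$ for $\alpha<3/2$ and $n^{3\pm o(1)}$ for $3/2<\alpha<5/3$.

**Batches for arbitrary metrics.** For batches $X_1,\dots,X_J$ of $m\ge4$ points each and $\lambda>0$, the estimator of [13] is
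$$\hat\delta=\frac1\lambda\log\sum_{j=1}^J\ \sum_{x,y,z,w\in X_j}\frac{e^{-\lambda(x|z)_w}}{e^{-\lambda(x|y)_w}+e^{-\lambda(y|z)_w}} .$$

**Proposition 4.3.**

1. For every metric, if some batch contains the output of DeltaSquare, then
$$\frac{\delta_X}{3/2+\varepsilon}-\frac{\log2}{\lambda}\le\hat\delta\le\delta_X+\frac{\log(Jm^4)}\lambda .$$
2. For every distribution of batches that does not depend on the distances, there is a metric with $\delta_X=1$ on which $\hat\delta\le\frac12+\log(Jm^4)/\lambda$ with probability at least $1-J(m/n)^4$.

For large $\lambda$, batches chosen in advance therefore need $\Omega(n^4)$ quadruples to beat the factor 2 with constant probability. One adaptively chosen batch reaches $3/2+\varepsilon$. For fixed $\varepsilon$, selecting it is asymptotically cheaper than the cubic Floyd–Warshall step in each iteration of [13].

## 5 Conclusion and Discussion

The factor 2 of the base-point method can be improved to $3/2+\varepsilon$ in truly subcubic time, and going below $3/2$ would give a truly subcubic 4-clique algorithm.

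These results are asymptotic. We have not implemented the algorithm, its logarithmic factors are large, and its exponent is not optimized. The lower bounds concern general metrics, and we do not claim them for unweighted graphs. We leave open whether the factor exactly $3/2$ is achievable in truly subcubic time, and what the combinatorial complexity is for factors between $5/3$ and 2.

## A Proofs of Theoretical Results

### A.1 Three matrix routines

**Lemma A.1.** In a square instance of size $N$, each of the following takes time $\tilde O(N^{2.99})$.

- **(a)** Given $\tilde O(N^{1.7})$ edges between two parts, find a square through one of them, if there is one.
- **(b)** Given $Y\subseteq A$, list $\min(|Y_e|,N^{0.97})$ vertices of $Y_e$ for every $CD$-edge $e$.
- **(c)** Given $s\in\{N^{0.48},N^{0.97}\}$, find a violation or disjoint clusters of size $s$ in $A$, such that the set $R$ of leftover vertices satisfies $|R_e|<s$ for every $CD$-edge $e$.

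*Proof.* (a) Form a matrix with one row per given edge, marking the common neighbors of its endpoints in a third part. Multiply it by the adjacency matrix between the third and fourth parts. An edge lies in a square exactly when its row of the product is nonzero at a common neighbor in the fourth part. A scan recovers the remaining vertex. The time bound follows from $\omega(1.7,1,1)<2.99$.

(b) Split $Y$ into at most $N^{0.98}$ blocks of size $N^{0.02}$. For each block, one product of cost $O(N^{1.96+0.02\cdot2.373})$ tells which sets $Y_e$ meet it. The total is $O(N^{2.99})$. For each $e$, scan at most $N^{0.97}$ blocks that meet $Y_e$, in time $O(N^{0.99})$.

(c) Start with $R=A$. While some $e$ has $|R_e|\ge s$, remove $s$ vertices of $R_e$ from $R$. They form a cluster, or two of them give (V1). The counts $|R_e|$ are initialized by one square matrix product, and are updated after each removal by a product with inner dimension $s$. The updates cost $O((N/s)\lceil s/\sqrt N\rceil N^{2.05})=O(N^{2.57})$. ∎

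### A.2 Proof of Lemma 3.3 and Corollary 3.4

**Clusters.** Process each container separately. Among its assigned lists, take one with the most vertices that are not yet in a cluster of this container. If there are fewer than $s$ such vertices, stop. Otherwise make them a new cluster and repeat. We check each new cluster, since two vertices in it that are not close give (V1).

With a priority queue, the selections take time near-linear in the total length of the lists. There are at most $W/s$ clusters, of total size at most $W$. Since $s\le\sqrt N$, their tables and checks cost $O(WN^{2.05}/s)$, or $O(WN^2)$ naively.

For a vertex $x$ of a list, let $\sigma(x)$ be the size of its cluster in that list's container, or 0 if it has none. Every list has fewer than $s$ vertices with $\sigma=0$. Moreover,
$$\text{for } t\ge s,\text{ every list has at most } t \text{ vertices with } \sigma\le t. \tag{A.1}$$
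Indeed, cluster sizes do not increase during the construction. Just before the first cluster of size at most $t$ is created, every assigned list has at most $t$ unclustered vertices. If no such cluster is created, the stopping rule gives (A.1).

**Elimination.** Fix a job $(e,S,S')$, a cluster $K$ of the container of $S'$, and $Z\subseteq S$. The procedure $\mathrm{Elim}(Z,K)$ repeats these steps while $Z\neq\emptyset$:

1. Choose $p\in Z$ uniformly at random.
2. If $p$ is not close to some vertex of $Z\cup(S'\cap K)$, return this violation (V1).
3. Replace $Z$ by $\{a\in Z: a\to_Kp\}$.

Each completed round removes $p$, so the procedure terminates. Suppose that $ab$ is an edge with $a\in Z$ and $b\in S'\cap K$. If a round passes step 2, then $p\sim b$. Hence $a\to_Kp$, and $a$ stays in $Z$. So $Z$ never becomes empty, and the procedure must return a violation.

To bound the time, count the new size of $Z$ as 0 when a violation is returned. A vertex $a$ survives the choice of $p$ only if $a\sim p$ and $a\to_Kp$. By (3.1), at most $|Z|^2/2$ ordered pairs $(a,p)$ have this property. The expected new size is therefore at most $|Z|/2$. There are $O(\log N)$ rounds in expectation, and the expected cost is $\tilde O(|Z|+|S'\cap K|)$.

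**Processing a job.** We use whichever of the following two methods has the smaller bound.

For the first method, check directly the at most $s^2$ pairs $(a,b)\in S\times S'$ with $\sigma(a)=\sigma(b)=0$. For each cluster $K$ of the container of $S'$, run
$$\mathrm{Elim}(\{a\in S:\sigma(a)\le|K|\},K).$$
These sets are prefixes of $S$ after sorting by $\sigma$. By (A.1), each call costs $\tilde O(|K|)$, for a total of $\tilde O(M)$. The calls cover all remaining pairs with $\sigma(a)\le\sigma(b)$, and the symmetric calls cover the others.

For the second method, assume $|S|\le|S'|$. Run $\mathrm{Elim}(S,K)$ for each of the at most $M/s$ clusters of the container of $S'$. Then check $S$ directly against the fewer than $s$ unclustered vertices of $S'$. The cost is $\tilde O(|S'|+|S|(M/s+s))$.

Either method finds a violation if the job is positive. This proves the lemma.

For the corollary, compute $A_e$ and $B_e$ by scanning for each given edge $e$. Apply the lemma to the jobs $(e,A_e,B_e)$, with containers $A$ and $B$ and with $s=\sqrt N$. Here and below, jobs with an empty list are discarded. The sizes of $C$ and $D$ play no role. ∎

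### A.3 Proof of Lemma 3.5

The case $k=0$ is trivial. Otherwise compute the tables of the clusters, in time $O((k+\sqrt N)N^{2.05})$, and sample $t=\lceil N^{0.7}/k\rceil$ independent uniform vertices of $A$.

**Rectangles.** For each sampled vertex $p$ and each cluster $K$, consider the rectangle $A'\times B'$ with
$$A'=\{a\in A: p\not\to_Ka\},\qquad B'=\{b\in K: pb\text{ is an edge}\}.$$
No pair in it is close, because $a\sim b$ with $b\in B'$ implies $p\to_Ka$. So a $CD$-edge $e$ for which both $A'_e$ and $B'_e$ are nonempty gives (V1).

We test all $kt=O(N^{0.7})$ rectangles at once. Index the rows of a matrix by a rectangle and a vertex $c\in C$, and mark the neighbors of $c$ in $A'$. Its product with the $AD$ adjacency matrix gives all the numbers $|A'_e|$. The numbers $|B'_e|$ are obtained in the same way. This costs $O(N^{2.99})$. If no violation appears, then no square has its $AB$-edge in a rectangle.

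**Uncovered edges.** For $b$ in a cluster, let $\Omega(b)$ be the set of neighbors $a\in A$ of $b$ such that $(a,b)$ lies in no rectangle. These sets are computed in time $O(tN^2)$.

For an edge $ab$ with $b\in K$, call $p\in A$ *useful* if $pb$ is an edge and $p\not\to_Ka$. The edge $ab$ lies in a rectangle as soon as a useful vertex is sampled. Put
$$\Lambda=3(N/t)\ln N=O(kN^{0.3}\log N).$$
An edge with at least $\Lambda$ useful vertices is missed with probability at most $N^{-3}$. So with probability at least $1-1/N$, every uncovered edge has fewer than $\Lambda$ useful vertices. Assume this event.

Let $a,a'\in\Omega(b)$ be distinct and close. By (3.1), either $a'$ is useful for $ab$ or $a$ is useful for $a'b$. Hence any $Y\subseteq\Omega(b)$ contains at most $\Lambda|Y|$ close pairs. At least half of its vertices are then close to at most $4\Lambda$ other vertices of $Y$.

**Pieces.** Suppose that, for some $b$, the set $Y$ of vertices of $\Omega(b)$ outside the current pieces has size at least $N^{0.99}$. Form a new piece from the vertices of $Y$ that are close to at most $4\Lambda$ others in $Y$, and repeat. If such a piece has fewer than $|Y|/2$ vertices, the event above has failed, and we restart with a new sample. This produces at most $2N^{0.01}$ pieces, in time $O(N^2)$ each, and they satisfy property 1.

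At most $N^{1.99}$ uncovered edges $ab$ remain with $b$ in a cluster and $a$ outside the pieces. Apply the symmetric form of Corollary 3.4 to them, in expected time $\tilde O(N^{2.99})$. If it finds no violation, none of them lies in a square. This gives property 2. ∎

### A.4 Proof of Theorem 3.6

The algorithm runs the following stages in all their symmetric forms, and reports that there is no square if none finds a violation. The time bounds hold on every instance. For correctness, fix a square $(a,b,c,d)$.

**Stage 1: large clusters.** Apply Lemma A.1(c) with $s=N^{0.97}$ to each part. Call the vertices of the resulting clusters *dense*. Each part has at most $N^{0.03}$ such clusters.

Apply Lemma 3.5 to the clusters of $B$. This gives $O(N^{0.01})$ pieces in $A$, and a bound $\ell=\tilde O(N^{0.33})$ on the number of vertices to which a vertex is close within its piece. Apply Lemma A.1(b) to the union $Y$ of the pieces.

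If a list contains more than $\ell$ vertices of one piece, then the first of them is not close to one of the others, which gives (V1). Otherwise every list has length $\tilde O(N^{0.34})<N^{0.97}$, so it is the whole of $Y_e$.

Doing this for all four parts gives a list $\mathcal L(e)$ of length $\tilde O(N^{0.34})$ for every $CD$-edge and every $AB$-edge $e$. If $b$ is dense, then $a\in\mathcal L(cd)$, and symmetrically for the other three vertices.

**Stage 2: both diagonals contain a dense vertex.** By symmetry, assume that $b$ and $d$ are dense. Then $a\in\mathcal L(cd)$ and $c\in\mathcal L(ab)$. We split by degree, as in [3].

For each $AC$-edge $a'c'$, form the set
$$B(a',c')=\{b'\in B: a'b'\text{ is an edge and }c'\in\mathcal L(a'b')\}.$$
These sets have total size $\tilde O(N^{2.34})$. Thus only $\tilde O(N^{1.7})$ of them have size at least $N^{0.64}$, and Lemma A.1(a) handles the corresponding edges.

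Next, consider the $\tilde O(N^{2.34})$ triples $(a',c',d')$ with $a'\in\mathcal L(c'd')\cap A$. Whenever $|B(a',c')|<N^{0.64}$, try every $b'\in B(a',c')$ as the fourth vertex. This costs $\tilde O(N^{2.98})$. Since $b\in B(a,c)$, one of the two searches finds a square.

**Stage 3: a diagonal has no dense vertex.** By symmetry, assume that neither $a$ nor $b$ is dense. Work in the instance obtained by deleting the dense vertices of $A$ and $B$. Now all sets $A_e$ and $B_e$ have fewer than $N^{0.97}$ vertices, and Lemma A.1(b) lists them.

Apply Lemma A.1(c) with $s=N^{0.48}$ to $A$ and to $B$, obtaining at most $N^{0.52}$ clusters in each. Apply Lemma 3.5 in both directions. This gives $O(N^{0.01})$ new pieces in $A$ and in $B$, in which each vertex is close to $\tilde O(N^{0.82})$ vertices.

Call $x\in A_e\cup B_e$ *light for $e$* if it lies in none of the new clusters, or if it lies in a piece $Y$ with $|Y_e|<N^{0.48}$. Each $e$ has $O(N^{0.49})$ light vertices.

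For each $CD$-edge $e$, form two jobs: the light vertices of $A_e$ against $B_e$, and $A_e$ against the light vertices of $B_e$. Apply Lemma 3.3 with containers $A$ and $B$ and parameter $\sqrt N$. Preprocessing costs $\tilde O(N^{2.55})$, and each job costs
$$\tilde O(N^{0.97}+N^{0.49}\sqrt N)=\tilde O(N^{0.99}).$$
This finds a violation if $a$ or $b$ is light for $cd$.

**Stage 4: neither $a$ nor $b$ is light.** Both then lie in new clusters. By Lemma 3.5, they lie in pieces $Y\subseteq A$ and $Y'\subseteq B$. As they are not light, $|Y_{cd}|$ and $|Y'_{cd}|$ are at least $N^{0.48}$.

For any piece $Z$ and $CD$-edge $e$, call $Z_e$ *heavy* if $|Z_e|\ge N^{0.48}$. There are $O(N^{2.01})$ heavy sets. A random sample of $O(N^{0.52}\log N)$ vertices meets them all with probability at least $1/2$. We check this on the lists and resample if necessary.

For each sampled vertex $p$ in a piece $Z$, create the container $\{x\in Z:x\sim p\}$. Assign each heavy set $Z_e$ to the container of a sampled vertex $p\in Z_e$. If it is not included in that container, we have found (V1).

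Form a job from each $CD$-edge $e$ and each pair of its heavy sets, one in $A$ and one in $B$. There are $O(N^{2.02})$ jobs, and $(cd,Y_{cd},Y'_{cd})$ is positive. Apply Lemma 3.3 with
$$s=N^{0.48},\qquad M=\tilde O(N^{0.82}),\qquad W=\tilde O(N^{1.34}).$$
It finds a violation in expected time
$$\tilde O\big(N^{1.34+2.05-0.48}+N^{2.02}(N^{0.82}+N^{0.96})\big)=\tilde O(N^{2.98}).$$
The stages cover every square, which proves the theorem. ∎

### A.5 Proof of Lemma 3.7

Fix $x\in X$, and let $v_j$ be its ancestor at depth $4Ej$, when there is one. Only these sites can have $x$ in their inner set. All but three of them have $v_{j+3}$ defined.

Suppose that $x\in I_{v_j}$ and that $v_{j+3}$ is defined. Then $v_{j+3}$ is not the descendant chosen to define $L_{v_j}$, so it has at most half as many points below it as $v_j$ has. This happens at most $\log_2n$ times in each residue class of $j$ modulo 3. Thus $x$ lies in at most $3+3\log_2n$ inner sets.

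If $I_v\ne\emptyset$, then a branch point or the image of a point of $X$ lies within distance $12E$ below $v$. There are $O(n)$ such tree points, and each accounts for at most four sites. Each candidate site and its three sets are found by one traversal of $T$. ∎

### A.6 Proof of Proposition 3.8

**Part 1.** Let $x$ and $y$ be distinct vertices that fit $v$. We compare $g$ with $g_v$.

- If one is inner, then $g=g_v$ by definition.
- If one is upper and the other lower, their tree path passes through $v$, so again $g=g_v$.
- If both are upper, their offsets are at least $E$, so $g_v\le E-2E<0=g$.
- If both are lower, then $d_T(x,y)\le d_T(x,v)+d_T(y,v)-24E$, so $g_v\le E-24E+22E<0=g$.

Thus $g$ is defined, $g_v\le g$, and equality holds whenever $g>0$. The four vertices of a violation are distinct; for (V2), this is because the endpoints of an $AB$-edge are not close. A violation that fits $v$ therefore realizes one of the two patterns of Section 3.1 for the gaps $g_v$. Its defect is at least $2h/3$.

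**Part 2.** Every vertex adjacent or close to an inner vertex $(x,v)$ fits $v$. A square contains an inner vertex, which is adjacent to the other three.

Suppose now that each of $\{A,B\}$ and $\{C,D\}$ contains an inner part. In (V1), one endpoint of $e$ is inner and is adjacent to the other three vertices. In (V2), some vertex is inner, and each of the other three is adjacent or close to it.

**Part 3.** Let $\delta(a,b,c,d)=\delta_X$, and define
$$\rho(a)=(c|d)_a+\tfrac{\delta_X}2,\qquad \rho(c)=(a|d)_c-\tfrac{\delta_X}2,\qquad \rho(d)=(a|c)_d-\tfrac{\delta_X}2,$$
$$\rho(b)=\max\{d_X(b,c)-\rho(c),\ d_X(b,d)-\rho(d)\}.$$
The gaps of $ac$ and $ad$ are 0, those of $bc$ and $bd$ are at most 0, and that of $cd$ is $\delta_X$. Using $\rho(a)=d_X(a,c)-\rho(c)=d_X(a,d)-\rho(d)$, we get
$$\rho(a)+\rho(b)=\max\{d_X(a,d)+d_X(b,c),\ d_X(a,c)+d_X(b,d)\}-d_X(c,d)+\delta_X .$$
The right side equals $d_X(a,b)-\delta_X$, so the gap of $ab$ is also $\delta_X$.

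Let $z$ be the median of $a,c,d$ in $T$. Gromov products for $d_X$ and $d_T$ differ by at most $E$, and $\delta_X\le E$. Hence $|\rho(x)-d_T(x,z)|\le2E$ for $x\in\{a,c,d\}$. Since $z$ lies on the tree path from $c$ to $d$,
$$d_T(b,z)=\max\{d_T(b,c)-d_T(c,z),\ d_T(b,d)-d_T(d,z)\},$$
and therefore $|\rho(b)-d_T(b,z)|\le3E$.

Let $v$ be the site above $z$ with $4E\le d_T(v,z)<8E$. The path between two points of $U_v$ avoids $z$, and so does the path between two points of $L_v$. All three paths among $a,c,d$ contain $z$, so at least one of these points lies in $I_v$.

Give $A,B,C,D$ the types of $a,b,c,d$ with respect to $v$. Each of the four numbers $\rho(x)-d_T(x,v)$ lies in $[-11E,11E]$. If $x\in U_v$, then $d_T(x,z)\ge d_T(x,v)+4E$, so this number is at least $E$. Rounding the four numbers up to multiples of $\eta$ gives admissible offsets.

With these offsets, the side gaps $g_v$ are at most 0 and the diagonal gaps are at least $\delta_X-2\eta$. Choose $h\in\eta\mathbb Z$ with $\delta_X-3\eta<h\le\delta_X-2\eta$, so that $0<h\le E$. By the comparison in Part 1, the sides have $g\le0$ and the diagonals have $g\ge h$. The four vertices form a square. ∎

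### A.7 Proof of Theorem 3.1

We show how to find, in any configuration that has a square, a violation that fits a common site. There are three cases.

**Case 1: two parts are both upper or both lower.** Then $g=0$ between these parts. If they are $\{A,B\}$ or $\{C,D\}$, there is no square. Otherwise they are completely joined, and a square exists exactly when some edge between the other two parts has a common neighbor in each of them. Two matrix products decide this, and a scan recovers the square. It fits a common site by Proposition 3.8(2).

**Case 2: each of $\{A,B\}$ and $\{C,D\}$ contains an inner part.** Apply Theorem 3.6. Every violation fits a common site, by Proposition 3.8(2).

**Case 3: neither case applies.** Up to symmetry, $A$ is upper, $B$ is lower, and $C$ and $D$ are inner. Every $CD$-edge then belongs to one site, and a site $v$ has at most $|I_v|^2$ such edges.

By Lemma 3.7, the sites with $|I_v|\le n^{0.7}$ have $\tilde O(n^{1.7})$ such edges in total. Lemma A.1(a) finds a square through one of them, if there is one.

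There are $\tilde O(n^{0.3})$ other sites. For each such $v$, restrict the instance to the vertices that fit $v$. This keeps all squares of that site, and every violation of the restricted instance fits $v$.

- If $|I_v|\le n^{0.995}$, apply Corollary 3.4 to all $CD$-edges. The total over these sites is $\tilde O\big(n\sum_v|I_v|^2+n^{0.3+2.55}\big)=\tilde O(n^{2.995})$.
- Otherwise apply Theorem 3.6. There are $\tilde O(n^{0.005})$ such sites, so the total is again $\tilde O(n^{2.995})$.

Summing over configurations gives the stated time. By Proposition 3.8, the best quadruple $q$ found satisfies
$$\delta(q)\ge\tfrac23(\delta_X-3\eta)\ge\tfrac23(1-0.3\varepsilon)\,\delta_X\ge\frac{\delta_X}{3/2+\varepsilon},$$
where the last inequality uses $\varepsilon\le1$.

**Without fast matrix multiplication.** In Case 1, use naive products. In Case 2, apply the naive version of Corollary 3.4 to all $CD$-edges. In Case 3, restrict to each site $v$ with $I_v\neq\emptyset$ in turn, and apply the symmetric naive version of Corollary 3.4 to all $AB$-edges. The restricted parts $C$ and $D$ have size $|I_v|$, so this costs $\tilde O(n^2|I_v|+|I_v|^3)$. By Lemma 3.7, each configuration takes expected time $\tilde O(n^3)$. ∎

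### A.8 Proof of Theorem 4.1

Take four copies $A,B,C,D$ of the vertex set of $G$, and call $A\cup B$ and $C\cup D$ the *halves*. We define a weight $w$ on pairs of distinct points, and obtain the metric by adding a constant. The constant cancels in the defect of four distinct points. So $2\delta_X$ is the largest difference between the two greatest of the three $w$-sums of such a quadruple.

**Part 1.** Define $w$ as follows:

- within a part, $w=1$;
- on $A\times B$ and $C\times D$, $w=3$ for vertices adjacent in $G$ and $w=1$ otherwise;
- between the halves, $w=0$ for vertices adjacent in $G$ and $w=2$ otherwise.

Then $d_X=w+3$ takes values in $[3,6]$, so it is a metric.

If all four points lie in one half, the sums belong to $\{2,4,6\}$. If exactly three do, they belong to $\{1,3,5\}$. In both cases the difference is at most 4.

If each half contains two points, the sum within the halves belongs to $\{2,4,6\}$, and the other two belong to $\{0,2,4\}$. The difference exceeds 4 exactly when the sums are $6,0,0$. This means that the points lie in four different parts and represent a 4-clique.

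**Part 2.** Call a pair in $A\times C$ *linked* if it represents a single vertex of $G$. Call any other pair between the halves linked if it represents an edge. Define:

- within a part, $w=1$;
- on $A\times B$ and $C\times D$, $w=5$;
- between the halves, $w=0$ for linked pairs and $w=4$ otherwise.

Then $d_X=w+5$ takes values in $[5,10]$, so it is a metric.

If all four points lie in one half, the sums are $(2,2,2)$, $(6,6,6)$ or $(2,10,10)$, and the difference is 0.

If exactly three do, call them $x,x',y$, with $x$ and $x'$ in the same part. Then $w(x,y)=w(x',y)\ge w(x,x')$. Two of the sums are at least $w(x,y)$ and all three are at most $w(x,y)+4$, so the difference is at most 4.

If each half contains two points, the sum within the halves belongs to $\{2,6,10\}$, and the other two belong to $\{0,4,8\}$. The difference exceeds 6 exactly when the sums are $10,0,0$. This means that the points $a,b,c,d$ lie in the four respective parts, that $a=c$ in $G$, and that $cb$, $bd$ and $da$ are edges. Such points exist exactly when $G$ has a triangle. ∎

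### A.9 Proof of Proposition 4.3

We have $\min\{(x|y)_w,(y|z)_w\}-(x|z)_w=\delta(x,z,y,w)$. Each summand in $\hat\delta$ therefore lies between $\frac12e^{\lambda\delta(x,z,y,w)}$ and $e^{\lambda\delta(x,z,y,w)}$. As in [13], it follows that
$$\max_j\delta_{X_j}-\frac{\log2}\lambda\le\hat\delta\le\max_j\delta_{X_j}+\frac{\log(Jm^4)}\lambda .$$
Part 1 now follows from Theorem 3.1.

For Part 2, choose two disjoint pairs uniformly at random. Give them distance 2, and give all other pairs distance 1. This metric has $\delta_X=1$, while any subset that misses one of the four chosen points has hyperbolicity at most $1/2$. Some batch contains all four with probability at most
$$J\binom m4\Big/\binom n4\le J(m/n)^4 .$$
By averaging, the same bound holds for some fixed choice of the two pairs. ∎
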